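# Shift and Compare: A Short Proof of the Battery Thresholds for Robotaxi Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afèche, Benjaafar and Zhao (2026) study a stationary fluid model of an electric robotaxi fleet with one depot and affine charging times. They prove that each location has a battery threshold above which no vehicle returns to the depot and below which no vehicle repositions. Under strict complementary slackness with their selected dual solution, vehicles return from every level up to the threshold. We give a short, self-contained proof at full strength. The slacks that define the thresholds form the least solution of a system of inequalities whose coefficients do not depend on the battery level. Comparing this solution with its shift by one level proves the return-to-depot theorem, with no recursion or induction. The repositioning theorem then follows from one minimal-counterexample argument, with no case analysis. It needs only that local trips have positive probability and that detours to the depot cost more and save no time.

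## 1. Introduction

An electric robotaxi that has just dropped off a passenger can take another request, wait, drive empty to another neighborhood, or return to the depot (RTD) to charge. The best choice depends on its state of charge (SoC). It also depends on the rest of the fleet, because all vehicles draw on the same demand.

Afèche, Benjaafar and Zhao (2026), henceforth ABZ, formulate this problem as a linear program over locations and battery levels. Their main result is that one threshold per location organizes the optimal flows. Their Theorem 1 gives the threshold for RTD, and their Theorem 2 shows that the same threshold governs repositioning. They prove these results by constructing a dual solution through dynamic programming and studying it level by level.

We ask how much of that analysis is necessary. In suitable coordinates, the dual inequalities look the same at every battery level, and this observation does most of the work.

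### 1.1. Main Results and Contributions

We prove the theorems of ABZ for every optimal solution, with the same thresholds and no added assumptions. The only outside tool in these proofs is linear programming duality.

**The RTD threshold.** ABZ define multipliers by a Bellman recursion. They use one induction to show that the multipliers are optimal and a second to bound their increments, and then translate that bound into reduced costs. We take the RTD slacks themselves as dual variables. Apart from upper bounds, the dual constraints then form a system that is preserved by infima and by shifting the battery level. Its least solution lies below its own shift, which gives Theorem 1.

**No repositioning below the threshold.** ABZ first exclude idling. They then descend through the battery levels at the destination to find a suitable next action, and rule out three cases: returning to the depot, moving on, and moving back. We replace these steps with one fact: a positive RTD slack cannot take the same value at two consecutive levels. This gives Theorem 2. We keep their assumptions of local trips and of a triangle inequality for trips to the depot. Their triangle inequality among demand locations is not needed.

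**Further results.** For the minimum-norm demand multipliers that ABZ select, their comparison of thresholds across locations follows by sorting two coordinates of the dual (Proposition 1). This replaces an induction on three simultaneous claims. Section 4 treats strict complementary slackness with other optimal duals. It also allows any positive integer battery consumption per trip, provided, for Theorem 2, that a local trip uses one level.

### 1.2. Related Work

We draw on three lines of research.

**Fleet operations.** Braverman et al. (2019) justify fluid models for routing empty cars, and Varma et al. (2023) size electric fleets and their charging infrastructure. The closest work is ABZ, which contains the only earlier proof of these theorems that we know. The model and the results of Section 3 are theirs. So are the choice of the smallest flow-balance multipliers, the definition of the thresholds through reduced costs, and the use of local trips to carry an equality down one battery level. Our contribution is the shorter argument.

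**Optimal stopping.** The dual system below describes a controlled stopping problem in which SoC is the remaining horizon. The characterization of a stopping value as a least majorant goes back to Snell (1952) and Dynkin (1963). Its monotonicity in the horizon, and comparison with a time shift, are also classical; see Peskir and Shiryaev (2006) for the general theory and Cho and Stockbridge (2002) for linear programming formulations. We use these ideas in place of the usual induction of monotone dynamic programming (Puterman 1994).

**Order and comparison methods.** Cottle and Veinott (1972) study polyhedra with least elements. Our Lemma 2 is a discrete analogue of the strong maximum principle (Protter and Weinberger 1967). Replacing a pair by its minimum and maximum is a standard device in comparative statics (Topkis 1978). We prove what we need from these methods directly.

## 2. Model and Problem Formulation

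We recall the model of ABZ in their notation.

### 2.1. Model Primitives

A fleet of size $S>0$ serves locations $\mathcal N=\{1,\dots,n\}$ and charges at a depot $D$.

**Demand.** Requests arise at $i$ at rate $\lambda_i\ge0$. A fraction $p_{ij}$ of them go to $j$, where $\sum_jp_{ij}=1$, and each of these earns $r_{ij}\ge0$ if served. For $i,j\in\mathcal N\cup\{D\}$, travel from $i$ to $j$ takes time $t_{ij}>0$, and an empty trip costs $c_{ij}>0$. Idling counts as an empty trip from $i$ to $i$.

**Vehicle SoC dynamics.** Battery levels are $0,1,\dots,K$. Every trip that ends in $\mathcal N$ uses one level. Charging from level $k$ to level $k'$ takes time $\psi_1+\psi_2(k'-k)$, with $\psi_1>0$ and $\psi_2\ge0$. Write $\tau_k=\psi_1+\psi_2(K-k)$.

The following assumption is used only where stated.

**Assumption 1.** For all $i,j\in\mathcal N$, we have $p_{ii}>0$, $\;c_{iD}<c_{ij}+c_{jD}$, and $t_{iD}\le t_{ij}+t_{jD}$.

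It follows from the standing assumptions of ABZ, which are $p_{ii}>0$, irreducibility of $(p_{ij})$, and strict triangle inequalities for all triples of distinct points.

### 2.2. Problem Formulation

The variables are nonnegative flow rates. From state $(i,k)$, vehicles serve requests at rate $f_{ik}$ and move empty to $j\in\mathcal N$ at rate $w_{ijk}$, for $1\le k<K$. They return to the depot at rate $s_{ik}$, for $0\le k<K$. Vehicles leave the depot for $j$ at rate $w_{Djk}$, for $k$ in a set of launch levels $\mathcal L\subseteq\{1,\dots,K\}$. All other flows are zero. With $i,j$ ranging over $\mathcal N$, the problem is

$$
\begin{aligned}
\max\quad&\sum_{i,j,k}\bigl(r_{ij}p_{ij}f_{ik}-c_{ij}w_{ijk}\bigr)-\sum_{j,k}c_{Dj}w_{Djk}-\sum_{i,k}c_{iD}s_{ik}\\
\text{s.t.}\quad&\sum_kf_{ik}\le\lambda_i\quad\text{for all }i, &&[\mu_i]\\
&\sum_j\bigl(p_{ji}f_{j,k+1}+w_{ji,k+1}\bigr)+w_{Di,k+1}=f_{ik}+\sum_jw_{ijk}+s_{ik}\quad\text{for all }i,\ 0\le k<K, &&[\pi_{ik}]\\
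&\sum_{i,k}s_{ik}=\sum_{j,k}w_{Djk}, &&[\zeta]\\
&\sum_{i,j,k}t_{ij}\bigl(p_{ij}f_{ik}+w_{ijk}\bigr)+\sum_{i,k}(t_{iD}+\tau_k)s_{ik}+\sum_{j,k}\bigl(t_{Dj}-\psi_2(K-k)\bigr)w_{Djk}\le S. &&[\nu]
\end{aligned}\tag{1}
$$

The constraints express limited demand, flow balance at each state, flow balance at the depot, and limited vehicle time. Their multipliers are shown in brackets.

For $\mathcal L=\{1,\dots,K\}$, this is program (1) of ABZ, with the last constraint rearranged using depot balance. ABZ go on to restrict attention to $\mathcal L=\{K\}$. Our proofs cover both choices. The zero flow is feasible and profit is bounded above, so optimal primal and dual solutions exist.

## 3. Structure of an Optimal Solution

The thresholds are read from a dual solution, which we specify first. All proofs are in Appendix A.

**Definition 1 (Least optimal dual).** An optimal dual solution $(\mu,\nu,\zeta,\pi)$ is *least* if $\pi\le\tilde\pi$ coordinatewise for every dual feasible $(\mu,\nu,\zeta,\tilde\pi)$.

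Every optimal dual can be lowered to a least one without changing $(\mu,\nu,\zeta)$ (Lemma 1). The selected dual of ABZ is a least optimal dual whose $\mu$ has minimum Euclidean norm (Remark 1).

Fix any least optimal dual. Let $u_{ik}\ge0$ be the negative of the reduced cost of $s_{ik}$, which we call the *RTD slack*. Lemma 1 gives $u_{i0}=0$, so we can define, as ABZ do,

$$\kappa_i^*=\max\{k\in\{0,\dots,K-1\}:u_{ik}=0\}.$$

An optimal solution is *strictly complementary* to an optimal dual if every variable with zero reduced cost is positive and every binding inequality in (1) has a positive multiplier. ABZ impose this condition relative to their selected dual (see their Appendix C.2.1), so the results below contain theirs.

### 3.1. The Structure of Optimal RTD

We begin with the decision to recharge.

**Theorem 1** (ABZ, Theorem 1). *In every optimal solution of (1), $s_{ik}=0$ for all $i\in\mathcal N$ and $k>\kappa_i^*$. If the solution is strictly complementary to the fixed least optimal dual, then also $s_{ik}>0$ for all $i\in\mathcal N$ and $0\le k\le\kappa_i^*$.*

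The slack $u_{ik}$ measures the value of the option to postpone charging. Because charging time is affine, the gain from making one more trip before charging does not depend on SoC. Multipliers that are valid one level higher therefore remain valid at the present level, and the least multipliers satisfy $u_{ik}\le u_{i,k+1}$. Their zeros form an initial interval of levels.

Thresholds can also be compared across locations. The hypotheses below spell out the parts of ABZ's conditions that are needed.

**Proposition 1** (ABZ, Proposition 1). *Suppose that $\mu$ has minimum Euclidean norm among optimal dual solutions. Let distinct locations $i,i'$ satisfy:*

*(i) $p_{\ell i}=p_{\ell i'}$ and $p_{i\ell}=p_{i'\ell}$ for all $\ell\in\mathcal N$;*

*(ii) $c_{\ell i}=c_{\ell i'}$ and $t_{\ell i}=t_{\ell i'}$ for all $\ell\in\mathcal N\cup\{D\}$;*

*(iii) $c_{iD}\le c_{i'D}$, $\;t_{iD}\le t_{i'D}$, and $\lambda_i\le\lambda_{i'}$;*

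*(iv) $r_{i\ell}\le r_{i'\ell}$, $\;t_{i\ell}\ge t_{i'\ell}$, and $c_{i\ell}\ge c_{i'\ell}$ for all $\ell\in\mathcal N$.*

*Then $\kappa_i^*\ge\kappa_{i'}^*$.*

Here $i$ has the better access to the depot and the worse opportunities on the road. The proof assigns the smaller of the two slacks to $i$ at every level and shows that the result is still dual feasible.

### 3.2. The Structure of Optimal Repositioning

The same thresholds restrict empty trips, including idling.

**Theorem 2** (ABZ, Theorem 2). *Under Assumption 1, every optimal solution of (1) has $w_{ijk}=0$ for all $i,j\in\mathcal N$ and $k<\kappa_i^*$.*

An empty trip followed by RTD is worse than immediate RTD, so the trip can pay only if the slack at its destination is positive. A positive slack grows strictly with SoC (Lemma 2). If the trip ties with RTD at level $k$, it therefore beats RTD at level $k+1$.

For completeness, we include the destination rule of ABZ. They define the *battery sensitivity* of state $(i,k)$ as $\Delta_{ik}=\pi_{ik}-\pi_{i,k-1}$.

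**Theorem 3** (ABZ, Theorem 3). *Suppose that $\Delta_{ik}<\Delta_{i'k}$ for $1\le k<K$. For each origin $j\in\mathcal N$ there is a level $\bar\kappa_j$ such that every optimal solution has $w_{ji'k}=0$ for $k<\bar\kappa_j$ and $w_{jik}=0$ for $k>\bar\kappa_j$.*

Their single-crossing proof is already short. We repeat the argument and claim no simplification of it.

## 4. Extensions

We vary first the choice of dual solution and then the battery dynamics.

### 4.1. Other Optimal Duals

Every linear program with an optimal solution has a strictly complementary pair of optimal primal and dual solutions (Goldman and Tucker 1956). The dual in such a pair need not be least. The positivity conclusion of Theorem 1 still holds at the states that vehicles visit.

**Proposition 2.** *Let an optimal solution be strictly complementary to any optimal dual $(\mu,\nu,\zeta,\tilde\pi)$. Define $\kappa_i^*$ from the least optimal dual with the same $(\mu,\nu,\zeta)$. Then $s_{ik}>0$ whenever $k\le\kappa_i^*$ and state $(i,k)$ has positive inflow.*

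The inflow condition cannot be removed. Example 1 in Appendix A.2 satisfies all the assumptions of ABZ, and its unique optimal solution has $s_{1,1}>0=s_{1,0}$. Their convention of referring strict complementary slackness to the selected dual therefore cannot be dropped from Theorem 1.

### 4.2. Trip-Dependent Battery Consumption

Suppose that a trip from $i\in\mathcal N\cup\{D\}$ to $j\in\mathcal N$ uses an integer number $e_{ij}\ge1$ of levels. An action is available at level $k$ if $k\ge e_{ij}$ for each of its possible destinations $j$. Inflow to $(j,k)$ from $i$ now comes from level $k+e_{ij}$, and (1) is otherwise unchanged.

**Corollary 1.** *Theorem 1 holds in this setting. Theorem 2 holds under Assumption 1 if $e_{ii}=1$ for all $i\in\mathcal N$.*

ABZ (Appendix A) state this extension with the further assumption that consumption is a concave nondecreasing function of travel time. They use it to merge two successive empty trips into one. Our proof has no such step.

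## 5. Conclusion

The RTD threshold of ABZ follows from comparing a least dual solution with its shift. Under Assumption 1, the comparison is strict wherever the RTD slack is positive, and this excludes repositioning below the threshold. The argument relies on stationary primitives and affine charging times. We have not addressed the results of ABZ on nonstationary demand or on the value of charge awareness.

## Appendix A. Proofs

### A.1. Proofs of Results in Section 3

#### A.1.1. Dual Formulation and KKT Conditions

Write $d_{ij}=c_{ij}+\nu t_{ij}$. The dual of (1) minimizes $\sum_i\lambda_i\mu_i+S\nu$ over $\mu,\nu\ge0$ and free $\zeta,\pi$, subject to the following reduced costs being nonpositive:

$$
\begin{aligned}
RC(s_{ik})&=-d_{iD}-\nu\tau_k-\zeta-\pi_{ik},\\
RC(w_{ijk})&=-d_{ij}+\pi_{j,k-1}-\pi_{ik},\\
RC(f_{ik})&=\textstyle\sum_jp_{ij}(r_{ij}-\nu t_{ij}+\pi_{j,k-1})-\mu_i-\pi_{ik},\\
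RC(w_{Djk})&=-d_{Dj}+\nu\psi_2(K-k)+\pi_{j,k-1}+\zeta.
\end{aligned}
$$

An *action* $a$ at location $i$ is either a move to some $j\in\mathcal N$ or service. Its *gain* $g_a$ is, respectively,

$$g_{ij}=d_{iD}-d_{ij}-d_{jD}-\nu\psi_2\qquad\text{or}\qquad g_i=\sum_jp_{ij}(r_{ij}+c_{ij}+g_{ij})-\mu_i.$$

Let the row vector $P_a$ be the distribution of its endpoint: the unit mass at $j$ for a move, and $(p_{ij})_j$ for service. The *destinations* of $a$ are the locations in the support of $P_a$.

Substitute $u_{ik}=\pi_{ik}+d_{iD}+\nu\tau_k+\zeta$ and write $u_k=(u_{jk})_{j\in\mathcal N}$. Since $\tau_{k-1}-\tau_k=\psi_2$, the first three families of dual constraints become

$$u\ge0,\qquad u_{ik}\ge g_a+P_au_{k-1}\quad\text{for every }i,\text{ every action }a\text{ at }i,\text{ and }1\le k<K.\tag{2}$$

The launch constraints become upper bounds:

$$u_{j,k-1}\le b_j:=d_{Dj}+d_{jD}+\nu(\psi_1+\psi_2),\qquad j\in\mathcal N,\ k\in\mathcal L.\tag{3}$$

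Neither $g_a$ nor $P_a$ depends on $k$. Call $a$ *tight* at $(i,k)$ if its inequality in (2) holds with equality. For any optimal primal and dual solutions, complementary slackness says that $s_{ik}u_{ik}=0$ and that every action with positive flow is tight.

#### A.1.2. Auxiliary Results

**Lemma 1 (Least solution).** *Fix the components $(\mu,\nu,\zeta)$ of an optimal dual.*

*(i) System (2) has a least solution $u$, and $u$ gives a least optimal dual.*

*(ii) If $u_{ik}>0$, then $k\ge1$ and some action is tight at $(i,k)$.*

*(iii) $u_{ik}\le u_{i,k+1}$ for all $i$ and $0\le k\le K-2$.*

*Proof.* (i) The given dual supplies a solution $\tilde u$ of (2) and (3). Let $u\ge0$ be the coordinatewise infimum of all solutions of (2). Each solution $v$ satisfies $v_{ik}\ge g_a+P_av_{k-1}\ge g_a+P_au_{k-1}$, so $u$ solves (2). It satisfies (3) because $u\le\tilde u$, and it is optimal because the dual objective does not involve $u$.

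(ii) Otherwise $u_{ik}$ could be lowered slightly without violating (2).

(iii) Set $v_k=u_{k+1}$ for $k\le K-2$. The inequalities (2) for $v$ at these levels are those for $u$ one level higher. The inequalities at level $K-1$ hold if we choose $v_{K-1}$ large enough. Thus $v$ solves (2), and $u\le v$. ∎

**Remark 1.** By (ii), $u_{i0}=0$ and $u_{ik}=\max\{0,\max_a(g_a+P_au_{k-1})\}$ for $k\ge1$. Written in terms of $\pi$, this is the recursion by which ABZ define their selected dual after choosing $\mu$ of minimum norm. Their dual is therefore a least optimal dual, and their thresholds agree with ours.

**Lemma 2 (No positive plateau).** *Under Assumption 1, if $u_{ik}=u_{i,k+1}$, then $u_{ik}=0$.*

*Proof.* Assumption 1 and $\nu\ge0$ imply that every move has negative gain. Take a counterexample $(i,k)$ with $k$ smallest. By Lemma 1(ii), some action $a$ is tight there, so

$$g_a+P_au_{k-1}=u_{ik}=u_{i,k+1}\ge g_a+P_au_k.$$

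Since $u_{k-1}\le u_k$, every destination $j$ of $a$ has $u_{j,k-1}=u_{jk}$. This common value is zero by the choice of $k$. Hence $g_a=u_{ik}>0$, so $a$ is service. But then $p_{ii}>0$ makes $i$ a destination of $a$, giving $u_{ik}=0$, a contradiction. ∎

#### A.1.3. Proofs of the Main Results

*Proof of Theorem 1.* By Lemma 1, $0=u_{i0}\le u_{i1}\le\dots\le u_{i,K-1}$. Thus $u_{ik}=0$ exactly when $k\le\kappa_i^*$. Complementary slackness gives the first assertion, and strict complementary slackness gives the second. ∎

*Proof of Theorem 2.* Suppose that $w_{ijk}>0$ with $k<\kappa_i^*$. The move is tight and $u_{ik}=u_{i,k+1}=0$, so

$$g_{ij}+u_{j,k-1}=0\ge g_{ij}+u_{jk}.$$

By Lemma 1(iii), $u_{j,k-1}=u_{jk}=-g_{ij}>0$. This contradicts Lemma 2. ∎

*Proof of Proposition 1.* The hypotheses give, for all $\ell\in\mathcal N$,

$$g_{\ell i}\ge g_{\ell i'},\qquad g_{i\ell}\le g_{i'\ell},\qquad b_i\le b_{i'},\qquad g_i+\mu_i\le g_{i'}+\mu_{i'}.\tag{4}$$

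Let $v_{ik}=\min\{u_{ik},u_{i'k}\}$ and $v_{i'k}=\max\{u_{ik},u_{i'k}\}$, and let $v=u$ at all other locations. For every $\ell$ and $k$, hypothesis (i) and the first inequality in (4) give

$$\sum_jp_{\ell j}v_{jk}=\sum_jp_{\ell j}u_{jk},\qquad \max_j\,(g_{\ell j}+v_{jk})\le\max_j\,(g_{\ell j}+u_{jk}).$$

So neither the service bound nor the largest move bound in (2) increases at any location. Sorting two pairs preserves a coordinatewise inequality between them. By (4), the largest move bounds at $(i,i')$ are already sorted, as are the launch bounds. Hence $v$ satisfies (3) and all the move inequalities. Since rows $i$ and $i'$ of $p$ agree, $v$ also satisfies the service inequalities once $(g_i,g_{i'})$ is sorted.

Suppose that $\theta=g_i-g_{i'}>0$. By (4), $\theta\le\mu_{i'}-\mu_i$. Transferring $\theta$ from $\mu_{i'}$ to $\mu_i$ keeps $\mu\ge0$ and exchanges $g_i$ with $g_{i'}$, so together with $v$ it gives a feasible dual. The transfer does not increase $\|\mu\|$. It does not increase the objective either, because $\lambda_i\le\lambda_{i'}$. This is impossible, since the convex set of optimal vectors $\mu$ has only one point of minimum norm.

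Therefore $g_i\le g_{i'}$, and $v$ solves (2). As $u$ is the least solution, $u_{ik}\le v_{ik}\le u_{i'k}$. Taking $k=\kappa_{i'}^*$ proves the claim. ∎

*Proof of Theorem 3 (following ABZ).* For $1\le k<K$, put $G(k)=RC(w_{ji'k})-RC(w_{jik})$. Its increments are $G(k+1)-G(k)=\Delta_{i'k}-\Delta_{ik}>0$. By complementary slackness, $w_{ji'k}>0$ requires $G(k)\ge0$, and $w_{jik}>0$ requires $G(k)\le0$. Take $\bar\kappa_j$ to be the largest $k$ with $G(k)\le0$, or $0$ if there is none. ∎

### A.2. Proofs of Results in Section 4

*Proof of Proposition 2.* Let $\tilde u\ge u$ be the RTD slacks of the given dual. Suppose that $\tilde u_{ik}>u_{ik}$ at some state with positive inflow, and choose one with $k$ smallest. Then $s_{ik}=0$, so some action $a$ carries positive flow there and is tight for both duals. Its destinations have positive inflow at level $k-1$. Hence

$$\tilde u_{ik}=g_a+P_a\tilde u_{k-1}=g_a+P_au_{k-1}=u_{ik},$$

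a contradiction. At a state with positive inflow and $k\le\kappa_i^*$, we therefore have $\tilde u_{ik}=u_{ik}=0$. Strict complementary slackness gives $s_{ik}>0$. ∎

**Example 1.** Let $n=K=3$, $\mathcal L=\{3\}$, $S=5$, $\psi_1=1$, and $\psi_2=0$. All demand rates and travel times equal $1$, and $p_{ii}=p_{i,i+1}=\frac12$, with locations taken modulo $3$. Requests from location $2$ earn $6$, and the others earn $0$. An empty trip costs $1$ if it ends at location $1$ or at $D$, and costs $12$ otherwise. The flow with nonzero entries

$$w_{D,1,3}=f_{1,2}=1,\qquad s_{1,1}=f_{2,1}=\tfrac12,\qquad s_{2,0}=s_{3,0}=\tfrac14$$

is feasible and has profit $1$.

Take $\mu=(1,0,0)$ and $\nu=0$. Then $(g_1,g_2,g_3)=(-1,6,0)$, $\;g_{ij}=-c_{ij}$, and $b=(2,13,13)$. The vectors $u_0=(0,0,0)$, $u_1=(0,6,0)$, and $u_2=(2,9,0)$ satisfy (2) and (3), with dual value $1$. Both solutions are therefore optimal.

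Complementary slackness permits launches only to location $1$, only service at $(1,2)$ and $(2,1)$, and only RTD at $(1,1)$. Since $\mu_1>0$, it also forces $f_{1,2}=1$. The optimal flow is thus unique, so by the Goldman–Tucker theorem it is strictly complementary to some optimal dual. Yet $s_{1,1}>0=s_{1,0}$.

*Proof of Corollary 1.* In (2), replace $u_{j,k-1}$ by $u_{j,k-e_{ij}}$ and keep only the available actions. In $g_{ij}$, replace $\nu\psi_2$ by $\nu\psi_2e_{ij}$. Gains remain independent of $k$, and the launch constraints remain upper bounds. An action available at level $k\le K-2$ is also available at level $k+1$. The proofs of Lemma 1 and Theorem 1 therefore apply.

Under Assumption 1, moves still have negative gain. The proof of Lemma 2 now gives $u_{j,k-e_{ij}}=u_{j,k+1-e_{ij}}=0$ at every destination $j$ of the tight action. That action is again service. Taking $j=i$ and using $e_{ii}=1$ gives the same contradiction, $u_{ik}=0$. Finally, the proof of Theorem 2 produces a positive plateau at location $j$ on levels $k-e_{ij}$ and $k+1-e_{ij}$, which Lemma 2 excludes. ∎
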